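\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\eqdef{\triangleq}
\def\ind{{\bf 1}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time to Collapse of Sharing Systems with Retransmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When failures force jobs to restart, a processor sharing (PS) queue is unstable at every load, yet it can run normally for a long time before it collapses. We determine this time $T$ for the M/G/1 PS queue at a fixed load $\rho<1$, as the failure rate $\mu$ tends to zero. For Poisson failures and job sizes with lighter than lognormal tails, $T$ is asymptotically exponentially distributed and
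\[
\log T\sim\frac{\log^2(1/\mu)}{2\log\Lambda}\qquad\text{in probability,}
\]
where $\Lambda>1$ is given by an explicit variational formula. Thus, even for bounded jobs, the lifetime is only quasi-polynomial in $1/\mu$. For the same job sizes, $\Lambda$ is also a sharp threshold: failures at the times $1,\theta,\theta^2,\dots$ destabilize the queue with positive probability if $1<\theta<\Lambda$, and almost surely do not if $\theta>\Lambda$. We prove that $\Lambda\le e^\rho$, with equality only for deterministic jobs. Last, we show that single large jobs take over as the cause of collapse at lognormal tails, and we derive the exact limit law of $T$ for Poisson failures and regularly varying job sizes with tail index $\alpha>1$.
\end{abstract}

\section{Introduction}\label{s:intro}
Communication and computing systems commonly recover from a failure by repeating the interrupted work. They also commonly divide their capacity among all active jobs, and processor sharing (PS) is the standard model of this practice. The two mechanisms interact badly. Sharing keeps many jobs partly finished, and one failure erases the progress of all of them.

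For a single job, the cost of restarts is well understood. The completion time can have a power law tail even when job sizes and availability periods are light-tailed \cite{FSL,AFLRS,JT}; time-varying failure and service rates are treated in \cite{AIR}. For a queue, Jelenkovi\'c and Skiani \cite{JS} proved that M/G/1 PS with restarts is unstable at every positive load, as long as the availability periods have finite mean. Their simulations show a long phase of apparently stable operation, followed by an abrupt and permanent collapse, and indicate that smaller jobs make this phase longer. Its duration is not estimated in \cite{JS}, although it decides whether the instability will ever be seen.

Such behavior is known as metastability. It has been studied for ALOHA through large deviations \cite{CFM}, and for a Markov model of bandwidth sharing with retransmissions in \cite{Mar}. More recently, metastable failures of cloud services \cite{BACZ} have been analyzed through approximating Markov chains \cite{Alv}. In the present model there is a natural approximation of this kind. With unit jobs and Poisson failures of rate $\mu$, a group of $n$ jobs is served with throughput $n\mu/(e^{n\mu}-1)$; see Example~6 of \cite{JS}. A birth and death chain with these departure rates must climb against its drift to a level of order $1/\mu$, which takes a time exponential in $1/\mu$. We are not aware of an earlier asymptotic result on the lifetime of the queue itself.

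Our main result shows that the queue collapses far sooner than this approximation predicts. Fix a load $\rho<1$, let $T$ be the last time the queue is empty, and let the failure rate $\mu$ tend to zero. Suppose that the job size tail is lighter than every lognormal one, and that the distribution of the availability periods varies regularly at zero with index $\kappa>0$; Poisson failures have $\kappa=1$. Then, in probability,
\begin{equation}\label{eq:main}
\log T\sim\frac{\kappa}{2\log\Lambda}\,\log^2\frac1\mu ,
\end{equation}
and $T$, suitably normalized, converges to an exponential variable; see Theorems~\ref{thm:main} and~\ref{thm:exp}. The constant $\Lambda$ depends on the arrival rate and on the whole job size distribution. Theorem~\ref{thm:worst} shows that $1<\Lambda\le e^\rho$, with equality only for jobs of equal size.

The reason for \eqref{eq:main} is that well-timed failures \emph{multiply} the queue, and $\Lambda$ is the largest factor per failure that can be sustained. After $i$ such failures the queue has size about $\Lambda^i$. The next failure comes in time with probability about $(\mu\Lambda^i)^\kappa$, and no further luck is needed once $\Lambda^i$ exceeds $1/\mu$. The product of these probabilities is the reciprocal of the time in \eqref{eq:main}. The same mechanism shows that instability does not require a positive failure rate. By Theorem~\ref{thm:ratio}, order $\log t$ failures up to time $t$ can cause it, and $1/\log\Lambda$ is the sharp coefficient when the job size has all moments.

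Next, we consider heavier tails, for which one very large job can start the collapse. Theorem~\ref{thm:main} locates the change of mechanism at lognormal tails. For Poisson failures and regularly varying job sizes with tail index $\alpha>1$, Theorem~\ref{thm:rv} shows that $T$ has the same limit law as the arrival time of the first job larger than $(1-\rho)(\alpha-1)\mu^{-1}\log(1/\mu)$.

Three known ideas enter the proofs. We measure time by attained service, which turns PS into a branching process \cite{Gri} and makes its fluid dynamics linear. The fastest growth over all failure patterns is then a joint spectral radius \cite{RS}, which for self-adjoint operators is simply the largest norm. The exponential limit follows the loss of memory approach of \cite{CGOV}. What makes the problem solvable is the observation that the operators describing PS between two restarts are all self-adjoint on one Hilbert space.

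For system design, \eqref{eq:main} has two consequences. The leading term of $\log T$ is governed by the frequency of unusually short availability periods, which the mean time between failures does not capture. Also, splitting the traffic into equal fragments of small size $\beta$, at a fixed load, buys a lifetime that is only quasi-polynomial in $1/\beta$.

Section~\ref{s:def} describes the model. Section~\ref{s:sparse} introduces $\Lambda$ and studies the queue under prescribed failure times. Section~\ref{s:life} derives the time to collapse, and Section~\ref{s:rv} treats power law jobs. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:end}.

\section{Definitions and Notation}\label{s:def}
Jobs arrive to a server of unit capacity as a Poisson process of rate $\lambda>0$. Their sizes are i.i.d.\ copies of $B>0$, with distribution $F$ and tail $\bar F$; atoms are allowed. We always assume that
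\[
\rho\eqdef\lambda\E B<1 .
\]
When $Q_t$ jobs are present, each is served at rate $1/Q_t$, and a job departs when its attained service reaches its size. A failure resets the attained service of every job to zero and leaves its size unchanged. Paths are right-continuous, and the queue starts empty unless stated otherwise.

In Section~\ref{s:sparse} the failure times form a prescribed locally finite set. Afterwards, they are
\[
\sigma_j\eqdef(A_1+\dots+A_j)/\mu,\qquad \sigma_0=0,
\]
where $(A,\{A_j\}_{j\ge1})$ are i.i.d., positive, independent of the jobs, and $\E A=1$. We write $G$ and $\bar G$ for the distribution and tail of $A$, and call $(\sigma_{j-1},\sigma_j]$ the $j$th availability period. This is the model of \cite{JS}, with the failure rate $\mu$ as a parameter.

\begin{definition}
The time to collapse is $T\eqdef\sup\{t\ge0:Q_t=0\}$.
\end{definition}

We let $\mu\downarrow0$ with $\lambda,F,G$ fixed, and set $L\eqdef\log(1/\mu)$. An event holds \emph{whp} if its probability tends to one. The symbol $\Rightarrow$ denotes convergence in distribution, and $C$ is a constant that may change from line to line. If the jobs present at time $t$ have original sizes $x_1,\dots,x_{Q_t}$, we write
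\[
V_t\eqdef\sum_i x_i,\qquad S_t\eqdef\sum_i\min(x_i,1)\le Q_t .
\]

The queue is \emph{monotone}: with the failure times fixed, deleting jobs delays no other job. Indeed, by induction over arrivals, departures and failures, each job of the smaller system is also present in the larger one, where it has no more attained service.

\begin{definition}
In a busy period that starts at $t_0$, the virtual time is $v(t)\eqdef\int_{t_0}^t du/Q_u$. Given a set of failure points on the virtual axis, $g(u,v)$ is the length of the longest open subinterval of $[u,v]$ that contains none of them.
\end{definition}

Every job present is served at unit rate in virtual time. Hence, for $u\le t$ in the same busy period,
\begin{equation}\label{eq:present}
\text{a job of size $x$ arriving at $u$ is present at $t$}\iff x>g(v(u),v(t)).
\end{equation}

We generate the jobs from a Poisson process of points $(u,\xi)$ of intensity $\lambda$ on $[0,\infty)\times(0,1)$. Here $u$ is the arrival time, and the size exceeds $x$ if and only if $\xi<\bar F(x)$. For an interval $I$ and a function $z:I\to[0,1]$, let $Z(I,z)$ count the points with $u\in I$ and $\xi<z(u)$. The following estimates are proved in the appendix.

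\begin{lemma}\label{lem:arr}
(i) Let $\omega(t)$ be the supremum of $|Z(I,z)-\lambda\int_Iz|$ over intervals $I\subset[0,t]$ and nondecreasing $z$. Then $\omega(t)/t\to0$ a.s.

(ii) Fix $\eps>0$, and let $\mathcal G_H$ be the event that
\[
Z(I,y)\le(1+\eps)\lambda|I|y+\log^2H
\]
for all intervals $I\subset[0,H]$ and constants $y\in[0,1]$. For large $H$, we have $\Pr[\mathcal G_H]\ge1-1/H$. On $\mathcal G_H$, for all such $I$ and all nondecreasing $z$,
\begin{equation}\label{eq:count}
Z(I,z)\le(1+\eps)^2\lambda\int_Iz+C\log^3H,
\end{equation}
and for every $b$, the jobs of size at most $b$ arriving in $I$ have total size at most $(1+\eps)\rho|I|+b\log^2H$.
\end{lemma}

We record one consequence. Let $(1+\eps)\rho<1$, and suppose that during $(t,t+u)\subset[0,H]$ the queue is nonempty, no failure occurs, and all arrivals have size at most $b$. No job receives more than its size in this interval, so on $\mathcal G_H$,
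\begin{equation}\label{eq:drain}
u\le\frac{V_t+b\log^2H}{1-(1+\eps)\rho}.
\end{equation}

\section{M/G/1 PS queue with sparse failures}\label{s:sparse}
This section determines how fast failures can make the queue grow. We define $\Lambda$ in Subsection~\ref{ss:amp}. In Subsection~\ref{ss:ratio} we show that every smaller growth factor can be achieved and, for jobs with all moments, that no larger one can.

\subsection{Amplification Factor}\label{ss:amp}
Let $U\eqdef\sum_{n\ge0}(\lambda\bar F)^{*n}$, where convolutions are on $[0,\infty)$ and the term $n=0$ is the unit mass at zero. This measure has total mass $1/(1-\rho)$. For $\varphi\in L^2(F)$, put
\[
f_\varphi(u)\eqdef\E[\varphi(B)\ind(B>u)],\qquad q_\varphi\eqdef U*f_\varphi .
\]

\begin{definition}
For $s>0$, the operator $M_s$ on $L^2(F)$ is
\begin{equation}\label{eq:M}
(M_s\varphi)(x)\eqdef\varphi(x)\ind(x>s)+\lambda\int_{(s-x)^+}^sq_\varphi(u)\,du .
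\end{equation}
We set $\Lambda_s\eqdef\|M_s\|$, and call $\Lambda\eqdef\sup_{s>0}\Lambda_s$ the amplification factor.
\end{definition}

To interpret this, suppose that a failure leaves a mass $\varphi(x)F(dx)$ of jobs of size $x$. Then $q_\varphi(u)$ is the mean queue size after virtual time $u$, and a second failure at virtual time $s$ finds the mean mass $(M_s\varphi)(x)F(dx)$.

\begin{proposition}\label{prop:op}
(i) Each $M_s$ is self-adjoint, and
\begin{equation}\label{eq:var}
\Lambda=\sup_{s>0}\ \sup_{\E\varphi(B)^2=1}\Big\{\E[\varphi(B)^2\ind(B>s)]+\lambda(f_\varphi*U*f_\varphi)(s)\Big\}.
\end{equation}
Moreover, $1<\Lambda\le1/(1-\rho)$ and $\limsup_{s\to\infty}\Lambda_s\le1$. For fixed $F$, $\Lambda_s$ is continuous in $\lambda\in(0,1/\E B)$, uniformly in $s$.

(ii) Suppose that $\theta\eqdef\Lambda_s>1$, and let $g$ correspond to the failure points $s\mathbb Z$. There are $c_0>0$ and a right-continuous $q:\mathbb R\to(0,\infty)$ with $q(v+s)=\theta q(v)$ such that $R(v)\eqdef\int_{-\infty}^vq$ satisfies $R(0)=1$ and
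\begin{equation}\label{eq:self}
q(v)=\lambda\int_{-\infty}^vq(u)\bar F(g(u,v))\,du,\qquad c_0R(v)\le q(v)\le\lambda R(v).
\end{equation}
\end{proposition}

\begin{proof}
(i) By Fubini's theorem,
\[
\langle\psi,M_s\varphi\rangle=\E[\psi(B)\varphi(B)\ind(B>s)]+\lambda(f_\psi*U*f_\varphi)(s),
\]
which is symmetric in $\varphi$ and $\psi$. Let $h=\sqrt{\bar F}$. The Cauchy--Schwarz inequality gives $|f_\varphi|\le\|\varphi\|h$, so $\Lambda_s\le1+\lambda(h*U*h)(s)$. Since $\int h^2=\E B$, the function $h*h$ is bounded by $\E B$ and vanishes at infinity. This gives both upper bounds. Formula \eqref{eq:var} follows from self-adjointness and $|\langle\varphi,M_s\varphi\rangle|\le\langle|\varphi|,M_s|\varphi|\rangle$.

If $\bar F(s)>0$, the test function $\ind(x>s)$ gives $\Lambda_s\ge1+\lambda s\bar F(s)>1$. If $\lambda'<\lambda$ and primes mark the quantities at rate $\lambda'$, then $\lambda U-\lambda'U'$ is a nonnegative measure. The preceding estimate therefore gives $\|M_s-M'_s\|\le\rho/(1-\rho)-\rho'/(1-\rho')$, which proves continuity.

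(ii) The second term of \eqref{eq:M} is an integral operator on $L^2(F)$ with the bounded kernel $\lambda(\ind_{[0,x)}*U*\ind_{[0,y)})(s)$, so it is compact. The first term is a projection. By Weyl's theorem the essential spectrum of $M_s$ lies in $\{0,1\}$, and hence the top $\theta$ of the spectrum is an eigenvalue. The absolute value of an eigenfunction also maximizes the quadratic form, so there is an eigenfunction $\varphi\ge0$.

Set $q=q_\varphi$ on $[0,s)$, extend it by $q(v+s)=\theta q(v)$, and scale $\varphi$ so that $R(0)=1$. The function $q$ is right-continuous because $f_\varphi$ is. Both $f_\varphi$ and $\bar F$ are bounded away from zero on some $[0,\beta)$. For $n\beta>s$, the bound $q\ge f_\varphi+(\lambda\bar F)^{*n}*f_\varphi$ then shows that $q$ is bounded away from zero on $[0,s)$. Since $R(v+s)=\theta R(v)$, we get $q\ge c_0R$.

The equation $M_s\varphi=\theta\varphi$ says that $\varphi(x)=\lambda(R(0)-R(-x))$ for $x\le s$ and $\varphi(x)=\lambda R(0)$ for $x>s$. Substituting into $q=f_\varphi+\lambda\bar F*q$ gives, for $0\le v<s$,
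\begin{equation}\label{eq:delay}
q(v)=\lambda\E[R(v)-R(e_B(v))],\qquad
e_x(v)\eqdef\begin{cases}v-x,&x\le v,\\-x,&v<x\le s,\\-\infty,&x>s.\end{cases}
\end{equation}
Since $\{u\le v:g(u,v)<x\}=(e_x(v),v]$, this is the equation in \eqref{eq:self}. It extends to all $v$ by shifts, and it implies $q\le\lambda R$.
\end{proof}

We now find the job size distribution with the largest amplification at a given load.

\begin{theorem}\label{thm:worst}
For every job size distribution with $\rho<1$,
\[
\lambda\sup_{s>0}s\bar F(s)\le\log\Lambda\le\rho .
\]
Equality holds on the right if and only if $B$ is deterministic.
\end{theorem}

\begin{proof}
Fix $s$ with $\ell\eqdef\log\Lambda_s>0$, and let $y=\log R$. Then $y(v+s)=y(v)+\ell$, and by \eqref{eq:delay},
\begin{equation}\label{eq:y}
y'(v)=\lambda\E\left[1-\frac{R(e_B(v))}{R(v)}\right],\qquad0\le v<s,
\end{equation}
where $y'=q/R$. In particular $y'\ge\lambda\bar F(s)$, so $\ell\ge\lambda s\bar F(s)$. This proves the \emph{lower} bound, which equals $\rho$ for deterministic $B$.

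For the \emph{upper} bound, we first show that
\begin{equation}\label{eq:slope}
y'(v)\le\rho/v,\qquad0<v<s .
\end{equation}
Let $m=\sup_{0<v<s}vy'(v)<\infty$ and $m_1=\max(m,1)$. For $x\le v$ we have $R(v-x)/R(v)\ge(1-x/v)^{m_1}\ge1-m_1x/v$. Hence the bracket in \eqref{eq:y} is at most $m_1B/v$, and this is trivially true also when $B>v$. Thus $m\le\rho m_1$, which forces $m\le\rho$.

Integrating \eqref{eq:y} gives $\ell=\lambda\E J(B)$, where
\[
J(x)\eqdef\int_0^s\left(1-e^{-(y(v)-y(e_x(v)))}\right)dv\le s .
\]
Let $r=\max(\ell,\rho)$ and $x<s$. Using $y(-x)=y(s-x)-\ell$ and \eqref{eq:slope},
\begin{align*}
\int_0^s\big(y(v)-y(e_x(v))\big)dv&=\ell x+\int_{s-x}^s(s-v)y'(v)\,dv\\
&\le\ell x+\rho\big(-s\log(1-x/s)-x\big)\le-rs\log(1-x/s).
\end{align*}
Jensen's inequality now gives, for all $x>0$,
\[
J(x)\le s\big(1-((1-x/s)^+)^r\big)\le\max(r,1)\,x .
\]
Therefore $\ell\le\rho\max(\ell,1)$. It follows that $\ell\le\rho$, so $r=\rho$ and
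\begin{equation}\label{eq:Phi}
\log\Lambda_s\le\Phi(s)\eqdef\lambda s\,\E\big[1-((1-B/s)^+)^\rho\big]\le\rho .
\end{equation}
The function $\Phi$ is continuous, with limits $0$ at zero and $\rho^2$ at infinity. Also, $\Phi(s)<\rho$ unless $B=s$ a.s. Hence $\sup_s\Phi(s)<\rho$ when $B$ is not deterministic.
\end{proof}

\subsection{Critical Spacing of Failures}\label{ss:ratio}
The next proposition shows that nearly geometric failure times sustain an initial backlog forever. Any number of additional failures is allowed.

\begin{proposition}\label{prop:casc}
Let $1<\theta<\Lambda$. There are $\delta\in(0,1)$, $c,K>0$ and events $\mathcal A_n$, determined by the arrivals after time $0$, with $\Pr[\mathcal A_n]\to1$ as $n\to\infty$, such that the following holds. Suppose that a failure occurs at time $0$, that $S_0\ge Kn$, and that each window
\begin{equation}\label{eq:win}
[(1-\delta)n\theta^i,\ n\theta^i],\qquad i\ge0,
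\end{equation}
contains a failure. Then, on $\mathcal A_n$, $Q_t\ge S_t\ge ct$ for all $t>0$.
\end{proposition}

\begin{proof}
Choose $s$ with $\Lambda_s>\theta$. By Proposition~\ref{prop:op}(i), there is a smaller arrival rate $\lambda'$ at which $\|M_s\|$ equals $\theta$; write $\lambda=(1+4\eps)\lambda'$. Take $q,R,g,c_0$ from Proposition~\ref{prop:op}(ii) at rate $\lambda'$, and pass to real time by setting
\[
w(t)=R^{-1}(t/n),\qquad p(t)=nq(w(t)),\qquad\gamma(u,t)=g(w(u),w(t)).
\]
Then $w'=1/p$ a.e., $w(n\theta^i)=is$, and
\begin{equation}\label{eq:p}
p(t)=\lambda'\int_0^t\bar F(\gamma(u,t))\,du,\qquad c_0t\le p(t)\le\lambda't .
\end{equation}
Let $\eta=\min\{1/4,\eps c_0/(2\lambda+1)\}$ and $K=(\lambda+2)/\eta$. Choose $\delta$ so that
\[
\delta'\eqdef-c_0^{-1}\log(1-\delta)\le\eps\min\{s,\eta/(2\lambda)\}.
\]
Let $\mathcal A_n=\{\omega(t)\le\eta t\text{ for all }t\ge n\}$; its probability tends to one by Lemma~\ref{lem:arr}(i). We claim that, on $\mathcal A_n$,
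\begin{equation}\label{eq:claim}
Q_t\ge(1+\eps)p(t)\qquad\text{for all }t>0 .
\end{equation}
The jobs that depart by time $t$ have total size at most $t$. Thus, for $t\le n/\eta$, we have $Q_t\ge S_t\ge Kn-t\ge(\lambda+1)t$, which gives \eqref{eq:claim} in this range.

Now let $t\ge n/\eta$, and suppose that \eqref{eq:claim} holds on $(0,t)$. Consider a job arriving at $u\in[\eta t,(1-\eta)t]$. By \eqref{eq:p}, $w(t)-w(u)\ge\eta/\lambda$, so
\[
\gamma(u,t)\ge\min\{s,\eta/(2\lambda)\}\ge\delta'/\eps .
\]
The map $w$ sends the $i$th window into $[is-\delta',is]$, and $w(u)\ge0$. Consequently, if $(u',u'')\subset[u,t]$ contains no failure, then $(w(u')+\delta',w(u''))$ contains no point of $s\mathbb Z$. The service that the job receives in $(u',u'')$ is therefore at most
\[
\frac{w(u'')-w(u')}{1+\eps}\le\frac{\gamma(u,t)+\delta'}{1+\eps}\le\gamma(u,t).
\]
So the job is present at $t$ if its size exceeds $\gamma(u,t)$. Since $\bar F(\gamma(u,t))$ is nondecreasing in $u$, the number of such jobs is, on $\mathcal A_n$, at least
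\begin{equation}\label{eq:gain}
\lambda\int_{\eta t}^{(1-\eta)t}\bar F(\gamma(u,t))\,du-\eta t\ge(1+4\eps)p(t)-(2\lambda+1)\eta t\ge(1+3\eps)p(t).
\end{equation}
If \eqref{eq:claim} ever failed, then \eqref{eq:gain} would hold at the infimum of the times at which it fails. This contradicts the right-continuity of $Q$ and $p$, and proves the claim.

Finally, pick $\beta\in(0,1]$ with $\lambda F(\beta)\le c_0/2$. For $t\ge n/\eta$, at most $(c_0/2+2\eta)t$ arrivals in $[0,t]$ have size at most $\beta$. Subtracting this from \eqref{eq:gain} gives $S_t\ge\beta c_0t/2$.
\end{proof}

The converse bound holds for all failure patterns simultaneously.

\begin{proposition}\label{prop:growth}
Assume $\E B^2<\infty$, and fix $\eps>0$ with $(1+\eps)^2\rho<1$. Let $\Lambda_s^+$ and $\Lambda^+$ correspond to the arrival rate $\lambda^+=(1+\eps)^2\lambda$. Suppose that $t\le H$ lies in a busy period started by an arrival at $t_0$, and that the failures cut $[t_0,t]$ into $i$ pieces of virtual lengths $s_1,\dots,s_i$. Then, for large $H$, on $\mathcal G_H$,
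\[
Q_t\le C\,i\log^3H\prod_{l=1}^i\max(1,\Lambda^+_{s_l}),
\]
where $C$ depends only on $\lambda,F,\eps$.
\end{proposition}

\begin{proof}
Let $\hat Q(v)$ be the queue size at virtual time $v$. By \eqref{eq:present} and \eqref{eq:count}, with $D=C\log^3H$,
\[
\hat Q(v)\le D+\lambda^+\int_0^v\hat Q(u)\bar F(g(u,v))\,du .
\]
Gronwall's inequality gives $\hat Q\le Dy$, where $y$ is the solution of
\[
y(v)=1+\E\varphi_v(B),\qquad\varphi_v(x)\eqdef\lambda^+\int_0^vy(u)\ind(g(u,v)<x)\,du .
\]
In the rest of the proof, $U$ and $M_s$ are taken at rate $\lambda^+$. Let $v$ be the left end of a piece, and let $v+s$ lie in that piece. Then $g(u,v+s)=\max(g(u,v),s)$ for $u\le v$. On this piece, $y(v+\cdot)$ thus satisfies a renewal equation, whose solution is $U*(1+f_{\varphi_v})$. It follows that
\[
\varphi_{v+s}(x)=(M_s\varphi_v)(x)+\lambda^+\int_{(s-x)^+}^sU([0,u])\,du .
\]
The last term is at most $Cx$, so $\|\varphi_{v+s}\|\le\Lambda_s^+\|\varphi_v\|+C$. Iterating from $\varphi_0=0$ and using $y(v)\le1+\|\varphi_v\|$ gives the result.
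\end{proof}

Together, the two propositions identify the critical spacing.

\begin{theorem}\label{thm:ratio}
Consider the M/G/1 PS queue with $\rho<1$ and deterministic failure times $t_1<t_2<\cdots\uparrow\infty$.

(i) If these times include $1,\theta,\theta^2,\dots$ for some $1<\theta<\Lambda$, then $\liminf_{t\to\infty}Q_t/t>0$ with positive probability.

(ii) If all moments of $B$ are finite and $\limsup_{i\to\infty}t_i^{1/i}>\Lambda$, then a.s.\ every busy period is finite.
\end{theorem}

\begin{proof}
(i) Take for $n$ a power of $\theta$ with $\delta n\ge1$ and $\Pr[\mathcal A_n]>0$, and pick $\beta\in(0,1]$ with $\bar F(\beta)>0$. With positive probability, at least $Kn/\beta$ jobs larger than $\beta$ arrive in $(1-\beta,1)$, and then $S_1\ge Kn$. Measured from time $1$, the failures at $n\theta^i-1$ lie in the windows \eqref{eq:win}, so Proposition~\ref{prop:casc} applies.

(ii) Fix a small $\eps$. By the Borel--Cantelli lemma, a.s.\ for every large power of two $H$, the event $\mathcal G_H$ holds and all jobs arriving in $[0,H]$ have size at most $H^\eps$. Suppose that a busy period starting at $t_0$ never ends. For large $i$, take such an $H$ in $[t_i,2t_i)$. There are at most $i$ pieces in $[t_0,t_i]$, so Proposition~\ref{prop:growth} and \eqref{eq:drain} give
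\[
t_i-t_0\le C\,i^2(\Lambda^+)^iH^\eps\log^3H .
\]
Hence $\limsup t_i^{1/i}\le(\Lambda^+)^{1/(1-2\eps)}$. Since $\Lambda^+\to\Lambda$ as $\eps\downarrow0$, this is a contradiction for small $\eps$.
\end{proof}

\section{Time to Collapse}\label{s:life}
We return to random failures. In this section we assume that, for some $\kappa\in(0,\infty)$,
\begin{equation}\label{eq:G}
G(x)>0\ \text{ for }x>0,\qquad\lim_{x\downarrow0}G(bx)/G(x)=b^\kappa\ \text{ for }b>0 .
\end{equation}
This covers exponential periods ($\kappa=1$), and gamma or Weibull periods of shape $\kappa$. Where indicated, we also assume that
\begin{equation}\label{eq:F}
a\eqdef\lim_{x\to\infty}\frac{-\log\bar F(x)}{\log^2x}\quad\text{exists in }(0,\infty].
\end{equation}
Bounded, exponential and Weibull jobs have $a=\infty$, while lognormal jobs have $a<\infty$. Under \eqref{eq:F} all moments of $B$ are finite.

\subsection{Logarithmic Asymptotics}
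Call the queue \emph{overloaded} at $\sigma_j$ if $S_{\sigma_j}\ge\mu^{-2}$, and let $\tau$ be the first such $j$. Put $r=\lceil\mu^{-2}\rceil$. We first bound $T$ from above.

\begin{proposition}\label{prop:up}
Assume \eqref{eq:G}. Fix $\theta\in(1,\Lambda)$ and $\kappa'>\kappa$, and take $\delta,c,K$ from Proposition~\ref{prop:casc}.

(i) Whp $Q_t\ge c(t-\sigma_\tau)$ for all $t>\sigma_\tau$. In particular, $T\le\sigma_\tau$ whp.

(ii) There are $n_0,C$ such that, for small $\mu$ and $n_0\le n\le1/(\mu L)$, the following holds. From any state with $S_{\sigma_j}\ge Kn$, the queue is overloaded at $\sigma_{j+r}$ with probability at least
\begin{equation}\label{eq:trial}
\exp\left(-\frac{\kappa'\log^2(\mu n)}{2\log\theta}-CL\right).
\end{equation}

(iii) For every $\eps>0$, whp $\log\tau\le(\kappa/(2\log\Lambda)+\eps)L^2$.
\end{proposition}

\begin{proof}
(i) By the strong law of large numbers, a.s.\ every interval $[(1-\delta)z,z]$ with $z$ large contains a partial sum of the $A_i$. Take the stopping time $\sigma_\tau$ as the origin, and let $n=\mu^{-2}/K$. Since $\mu n\to\infty$, whp all windows \eqref{eq:win} contain failures. Now apply Proposition~\ref{prop:casc}.

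(ii) We may take $j=0$. By \eqref{eq:G}, there is $x_0\in(0,1)$ such that
\[
\Pr[(1-\delta)x<A\le x]\ge x^{\kappa'},\qquad0<x\le x_0 .
\]
Let $i_0$ be the largest $i$ with $\mu n\theta^i\le x_0$. Set $d_0=n$ and $d_i=n(\theta^i-\theta^{i-1})$ for $i\ge1$. If $A_{i+1}/\mu\in((1-\delta)d_i,d_i]$ for all $i\le i_0$, then the windows $0,\dots,i_0$ contain failures. This event has probability at least $\prod_{i\le i_0}(\mu d_i)^{\kappa'}$, and
\[
\sum_{i=0}^{i_0}\log\frac1{\mu d_i}\le\sum_{i=0}^{i_0}\Big(\log\frac1{\mu n}-i\log\theta+C\Big)\le\frac{\log^2(\mu n)}{2\log\theta}+CL .
\]
On this event, we also have $\mu\sigma_{i_0+1}\ge z_0\eqdef(1-\delta)x_0/\theta$.

For the later windows, define
\[
\pi(z)\eqdef\Pr[A_l\le\delta(z+A_1+\dots+A_{l-1})\text{ for all }l\ge1].
\]
The strong law gives $\pi(z)\to1$ as $z\to\infty$. Choose $x>0$ with $\Pr[x\le A\le\delta z_0]>0$. Then $\pi(z_0)\ge\Pr[x\le A\le\delta z_0]^k\,\pi(z_0+kx)>0$ for large $k$. So, with conditional probability at least $\pi(z_0)$, we have $\sigma_{l+1}\le(1+\delta)\sigma_l$ for all $l>i_0$, and then every remaining window contains a failure.

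Since $i_0=O(L)$, the conditional probability that $\sigma_r\ge r/(2\mu)$ tends to one. The event $\mathcal A_n$ is independent of the failures, and has probability at least $1/2$ for $n\ge n_0$. When all these events occur, Proposition~\ref{prop:casc} gives $S_{\sigma_r}\ge cr/(2\mu)\ge\mu^{-2}$.

(iii) Pick $\beta\in(0,1]$ with $\bar F(\beta)>0$, and group the availability periods into blocks of $r+1$. With probability bounded away from zero, the first period of a block is longer than $\beta$, and at least $Kn_0/\beta$ jobs larger than $\beta$ arrive in its last $\beta$ time units. By (ii), each block therefore ends in overload with probability at least $\exp(-\kappa'L^2/(2\log\theta)-CL)$, whatever the past. The claim follows on taking $\theta$ close to $\Lambda$ and $\kappa'$ close to $\kappa$.
\end{proof}

Next, we show that no combination of arrivals and failures brings the collapse substantially sooner.

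\begin{proposition}\label{prop:low}
Assume \eqref{eq:G} and \eqref{eq:F}. Let $0<c<\min\{a,\kappa/(2\log\Lambda)\}$ and $J=\lceil e^{cL^2}\rceil$. There is $K_1$ such that whp no busy period starting before $\sigma_J$ contains more than $k=\lceil K_1L\rceil$ failures.
\end{proposition}

\begin{proof}
Choose $0<\eps<\min(1/5,\kappa/2)$ so small that $(1+\eps)^2\rho<1$ and, with $\theta=\Lambda^+$ as in Proposition~\ref{prop:growth},
\begin{equation}\label{eq:choice}
c<a(1-3\eps)^2,\qquad c<\frac{(\kappa-\eps)(1-5\eps)^2}{2\log\theta}.
\end{equation}
Take $K_1>2c/(\kappa\eps)$ and $H=3J/\mu$, so that $\log H=O(L^2)$. Whp $\sigma_{J+k}\le H$, the event $\mathcal G_H$ holds, and no job larger than $\mu^{-1+3\eps}$ arrives in $[0,H]$. The last statement uses the first inequality in \eqref{eq:choice}. We work on these events, and note that $G(x)\le x^{\kappa-\eps}$ for small $x$.

Suppose that a busy period starts at $t_0$ and contains $\sigma_j,\dots,\sigma_{j+k}$, where $\sigma_j$ is its first failure and $j\le J$. We show that this forces one of two unlikely patterns in the sequence $\{A_i\}$.

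\emph{Case 1: $Q_t\le\mu^{-1+3\eps}$ on $[t_0,\sigma_{j+k}]$.} Since $\bar F(\mu^{-\eps})/\mu\to0$, at most $2\log^2H$ jobs larger than $\mu^{-\eps}$ arrive in $[t_0,t_0+1/\mu]\cap[0,H]$. Their total size is at most $\mu^{-1+2\eps}$. So any of the first $k+1$ pieces that begins before $t_0+1/\mu$ begins with $V\le2\mu^{-1+2\eps}$. By \eqref{eq:drain}, its length is at most $C\mu^{-1+2\eps}$. As $(k+1)C\mu^{-1+2\eps}<1/\mu$, induction shows that this applies to all $k+1$ pieces. Hence $A_{j+1},\dots,A_{j+k}\le\mu^\eps$. The probability that this pattern occurs for some $j\le J$ is at most
\[
J\,G(\mu^\eps)^k\le J\exp(-K_1\kappa\eps L^2/2)\to0 .
\]

\emph{Case 2: $Q_t>\mu^{-1+3\eps}$ somewhere in $[t_0,\sigma_{j+k}]$.} By Proposition~\ref{prop:op}(i), there is $s_0\ge1$ such that $\Lambda_s^+\le e^{\eps/K_1}$ for $s>s_0$. Call one of the periods $j+1,\dots,j+k$ \emph{short} if its virtual length is at most $s_0$. The other periods together contribute at most $C\mu^{-\eps}$ to the product in Proposition~\ref{prop:growth}. The first piece and the current piece each contribute at most $\theta$. Therefore, for small $\mu$, as long as at most $h$ short periods have begun,
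\[
Q_t\le\mu^{-2\eps}\theta^h/s_0 .
\]
It follows that there are at least $z\eqdef\lfloor(1-5\eps)L/\log\theta\rfloor$ short periods, and that the $h$th of them has real length at most $\mu^{-2\eps}\theta^h$. Thus there are indices $j<i_1<\dots<i_z\le j+k$ with
\[
A_{i_h}\le\mu^{1-2\eps}\theta^h\le\mu^{3\eps}\theta^{h-z},\qquad h=1,\dots,z .
\]
A union bound over $j$ and the indices shows that this pattern has probability at most
\[
J\,2^k\,\theta^{-(\kappa-\eps)z(z-1)/2}=\exp\left(cL^2-\frac{(\kappa-\eps)(1-5\eps)^2}{2\log\theta}L^2+O(L)\right),
\]
which tends to zero by \eqref{eq:choice}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Consider the M/G/1 PS queue with $\rho<1$, and assume \eqref{eq:G} and \eqref{eq:F}. If $a<\kappa/(2\log\Lambda)$, assume also that $-\log\bar G(x)/\log^2x\to\infty$ as $x\to\infty$, which holds for Poisson failures. Then, as $\mu\downarrow0$,
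\[
\frac{\log T}{\log^2(1/\mu)}\to\min\left\{\frac{\kappa}{2\log\Lambda},\ a\right\}\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
For the \emph{lower} bound, take $c$ and $J$ as in Proposition~\ref{prop:low}. Whp any busy period in progress at $\sigma_J$ is finite, and so $T\ge\sigma_J\ge J/(2\mu)$ whp.

The \emph{upper} bound $\kappa/(2\log\Lambda)$ follows from Proposition~\ref{prop:up}(i), (iii) and the law of large numbers. Now suppose that $a$ is smaller, and let $J=\lceil\exp(a(1+2\eps)^2L^2)\rceil$. By the assumption on $\bar G$, whp each of the first $J$ availability periods is shorter than $\mu^{-1-\eps}$. Then no job larger than $\mu^{-1-\eps}$ departs by $\sigma_J$. The number of such jobs arriving before $J/(2\mu)$ is Poisson, with a mean that exceeds every power of $1/\mu$. Hence whp $\tau\le J$ and $T\le\sigma_J\le2J/\mu$. Since $\eps$ is arbitrary, the proof is complete.
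\end{proof}

Theorem~\ref{thm:worst} turns this into a guarantee that depends on the jobs only through the load.

\begin{corollary}\label{cor:det}
Assume \eqref{eq:G}, and \eqref{eq:F} with $a=\infty$. The limit of $\log T/\log^2(1/\mu)$ is at least $\kappa/(2\rho)$, with equality if and only if the job size is deterministic.
\end{corollary}

\subsection{Exponential Limit}
The next theorem shows that a long record of normal operation says asymptotically nothing about the time that remains. This agrees with the observation in \cite{JS} that the collapse is hard to anticipate.

\begin{theorem}\label{thm:exp}
Assume $\rho<1$, \eqref{eq:G}, and \eqref{eq:F} with $a=\infty$. There are constants $t_\mu$ such that, as $\mu\downarrow0$,
\[
T/t_\mu\Rightarrow\mathrm{Exp}(1),\qquad\log t_\mu\sim\frac{\kappa\log^2(1/\mu)}{2\log\Lambda}.
\]
\end{theorem}

\begin{proof}
First, we show that the queue either empties or becomes overloaded in a time much shorter than $T$. Fix a small $\eps>0$, and consider a failure time at which all jobs have size at most $\mu^{-\eps}$. If $S\ge\mu^{-1+2\eps}$, then by \eqref{eq:trial} the queue is overloaded $r$ periods later with probability at least $\eta\eqdef\exp(-C_1\eps^2L^2)$. Here $\mu$ is small and $C_1$ does not depend on $\eps$. Otherwise, $V\le\mu^{-\eps}S\le\mu^{-1+\eps}$. Without failures, the queue would then empty in mean time at most $\mu^{-1+\eps}/(1-\rho)$. So it empties before the next failure with probability at least $1/2\ge\eta$.

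Choose $\eps$ with $C_1\eps^2<\kappa/(4\log\Lambda)$, and set
\[
m=r\lceil L^3/\eta\rceil,\qquad N=\min\{j\ge1:Q_t>0\text{ for all }t\in[\sigma_j,\sigma_{j+m}]\}.
\]
Proposition~\ref{prop:low} with $c=\kappa/(3\log\Lambda)$ shows that $N/m\to\infty$ in probability. Let $J_1=\lceil\exp(\kappa L^2/\log\Lambda)\rceil$. Whp $\tau\le J_1$ and, since $a=\infty$, no job larger than $\mu^{-\eps}$ arrives before $\sigma_{J_1}$. For a given $j$, the probability that $[\sigma_j,\sigma_{j+m}]$ passes with no such job present, no emptying and no overload is at most $(1-\eta)^{m/r}\le e^{-L^3}$. A union bound over $j\le J_1$ gives $\tau\le N+m$ whp. Also, by the minimality of $N$, the queue is empty at some time in $[\sigma_{N-1},\sigma_N)$. Thus, whp,
\begin{equation}\label{eq:sand}
\sigma_{N-1}\le T\le\sigma_\tau\le\sigma_{N+m},
\end{equation}
and the strong law gives $\mu T/N\to1$ in probability.

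It remains to find the law of $N$. Let $E_j$ be the event that a copy of the queue started empty at $\sigma_{j-1}$, with the same later arrivals and failures, is nonempty throughout $[\sigma_j,\sigma_{j+m}]$. By monotonicity, $E_j$ implies $N\le j$. Moreover, $E_N$ occurs, because the copy and the original coincide once the original has emptied. Hence $N$ is the first $j$ for which $E_j$ occurs.

The events $E_j$ form a stationary sequence, and $E_j$ depends only on the periods $j,\dots,j+m$ and their arrivals. Let $u(n)=\Pr[N>n]$. Then $u(i)u(j)$ is the probability that no $E_l$ occurs with $l\le i$ or $i+m<l\le i+m+j$. This index set differs from $\{1,\dots,i+j\}$ within two blocks of length $m$, so
\[
\sup_{i,j}|u(i+j)-u(i)u(j)|\le2\Pr[N\le m]\to0 .
\]
In addition, $u(n-1)-u(n)\le\Pr[E_1]\to0$ uniformly in $n$. Let $n_\mu$ be the first $n$ with $u(n)\le1/e$. Then $u(n_\mu)\to1/e$, and consequently $u(\lfloor xn_\mu\rfloor)\to e^{-x}$ for every rational $x>0$. This proves the limit law with $t_\mu=n_\mu/\mu$. The asymptotics of $\log t_\mu$ follow from Theorem~\ref{thm:main}.
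\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:exp}, \eqref{eq:sand} gives $\sigma_\tau/T\to1$ in probability. By Proposition~\ref{prop:up}(i), the last empty time thus also marks, to first order, the start of linear growth.
\end{remark}

\section{Power Law Job Sizes}\label{s:rv}
For power law jobs, the collapse comes long before any long run of closely spaced failures. It begins with one job that stays in the queue until still larger ones join it. In this case we obtain the exact normalization.

\begin{theorem}\label{thm:rv}
Assume that $\rho<1$, that the failures are Poisson with rate $\mu$, and that $\bar F$ is regularly varying at infinity with index $-\alpha$, $\alpha>1$. Let
\[
x_\mu\eqdef(1-\rho)(\alpha-1)\frac{\log(1/\mu)}{\mu}.
\]
Then $\lambda\bar F(x_\mu)\,T\Rightarrow\mathrm{Exp}(1)$ as $\mu\downarrow0$.
\end{theorem}

\begin{proof}
Let $t_\mu=1/(\lambda\bar F(x_\mu))=\mu^{-\alpha+o(1)}$, and fix $\eps\in(0,1)$.

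For the \emph{upper} bound, tag the first job larger than $(1+\eps)x_\mu$, and let $\zeta$ be its arrival time. By regular variation, $\zeta/t_\mu$ converges to an exponential variable of rate $(1+\eps)^{-\alpha}$. We show that $T\le\zeta$ whp.

Let $Y(b)$ be the time in which a permanent job, initially alone, receives service $b$ when there are no failures. In virtual time, every job present generates arrivals at rate $\lambda$. The mean queue size $y$ therefore solves $y=1+\lambda\bar F*y$, and
\[
\E Y(b)=\int_0^bU([0,v])\,dv\sim\frac{b}{1-\rho}\qquad\text{as }b\to\infty .
\]
Consider one attempt of the tagged job, and delete all other jobs whenever its attained service is a multiple of $b$. By monotonicity, the attempt needs a failure-free time at least as long as a sum of $\lfloor(1+\eps)x_\mu/b\rfloor$ independent copies of $Y(b)$. Also, $-\log\E e^{-\mu Y(b)}\sim\mu\E Y(b)$ as $\mu\downarrow0$. For a large fixed $b$ and small $\mu$, each attempt thus succeeds, whatever the past, with probability at most
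\[
\big(\E e^{-\mu Y(b)}\big)^{\lfloor(1+\eps)x_\mu/b\rfloor}\le\mu^{(\alpha-1)(1+\eps/2)} .
\]
So whp the tagged job sees at least $\mu^{-(\alpha-1)(1+\eps/3)}$ failures, and stays for a time at least $\mu^{-\alpha-\eps'}$, for some $\eps'\in(0,1)$.

Jobs larger than $L^2/\mu$ arrive at rate $\mu^{\alpha+o(1)}$. Whp one of them arrives in $(\zeta,\zeta+\mu^{-\alpha-\eps'})$, and more than $\mu^{-2}$ arrive before $\mu^{-\alpha-3}$. Whp every availability period that begins before $\mu^{-\alpha-3}$ is shorter than $L^2/\mu$, so none of these jobs departs during those periods. The queue therefore stays nonempty from $\zeta$ until the first failure after $\mu^{-\alpha-3}$, when it is overloaded. The proof of Proposition~\ref{prop:up}(i), applied at that failure, shows that whp it never empties again.

For the \emph{lower} bound, fix $y>0$ and let $H=yt_\mu$. Choose $\rho_1\in(\rho,1)$, an integer $k_0$ and $\eta>0$ with
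\begin{equation}\label{eq:rho1}
\frac{(1-\rho)(1-\eps)}{1-\rho_1}<1-\frac\eps2,\qquad\frac{k_0}{k_0+1}>\rho_1,\qquad\eta<\frac{\eps(\alpha-1)}{6\alpha}.
\end{equation}
Call a job \emph{large} if its size exceeds $b=\mu^{-1+\eta}$, and \emph{small} otherwise. Set
\[
\Delta=\mu^{-\alpha+3\alpha\eta}=o(t_\mu),\qquad u_\mu=(1-\eps/2)(\alpha-1)L/\mu,
\]
and fix an integer $k_1>2\alpha/\eta$. Whp the event $\mathcal G_H$ holds with parameter $\rho_1/\rho-1$, and the following hold in $[0,H]$.
\begin{itemize}
\item[(a)] No two large jobs arrive within time $\Delta$ of each other. Indeed, the mean number of such pairs is at most $H\Delta(\lambda\bar F(b))^2=\mu^{\alpha\eta+o(1)}$.
\item[(b)] No interval of length $\mu^{-1+\eta/2}$ contains more than $k_1$ failures. The complement has probability at most $\mu H\mu^{k_1\eta/2}$.
\item[(c)] Every interval of length $\Delta/3$ contains a failure-free interval of length $u_\mu$. To see this, divide time into blocks of length $u_\mu$. A given run of $\lfloor\Delta/(3u_\mu)\rfloor-1$ blocks has no failure-free block with probability at most $\exp(-\mu^{3\alpha\eta-\eps(\alpha-1)/2+o(1)})$, and there are polynomially many runs.
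\end{itemize}
Assume these events, and assume that no job larger than $(1-\eps)x_\mu$ arrives in $[0,H]$. Let $t_1$ be the first time at which two large jobs are present, or $H$ if there is no earlier such time.

We claim that before $t_1$ the small jobs present have total size $O(D)$, where $D=(k_0+\log^2H)b=o(1/\mu)$. This is clear when there are fewer than $k_0$ of them. Consider a maximal subinterval of $[0,t_1)$ on which there are at least $k_0$, and measure time from its start. The small jobs seen in it up to time $t$ have total size at most $D+\rho_1t$. Together, they are served at rate at least $k_0/(k_0+1)$. A failure-free piece $(t,t+u)$ therefore satisfies
\[
\frac{k_0}{k_0+1}\,u\le D+\rho_1(t+u),
\]
so $u\le C(D+t)$. Hence the first $k_1+1$ pieces have total length $O(D)=o(\mu^{-1+\eta/2})$. By (b) there are no further pieces, and the claim follows.

Thus $V_t\le(1-\eps)x_\mu+o(1/\mu)$ for $t<t_1$. By \eqref{eq:drain} and \eqref{eq:rho1}, the queue empties in every failure-free interval of length $u_\mu$ in $[0,t_1)$ during which no large job arrives. If $t_1<H$, then (a) and (c) give such an interval between the arrivals of the two large jobs present at $t_1$, which is impossible. So $t_1=H$. Applying (a) and (c) again, the queue empties in $[H-\Delta,H]$. Consequently,
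\[
\liminf_{\mu\downarrow0}\Pr[T\ge yt_\mu-\Delta]\ge\lim_{\mu\downarrow0}e^{-\lambda H\bar F((1-\eps)x_\mu)}=e^{-y(1-\eps)^{-\alpha}} .
\]
The two bounds agree in the limit $\eps\downarrow0$.
\end{proof}

\section{Examples}\label{s:ex}
We specialize the results to three job size distributions. Failures are Poisson, and relations involving $T$ hold in probability.

\textbf{Example 1.} \textit{Equal fragments.} Let all jobs have size $\beta$ and arrive at rate $\rho/\beta$, with $\rho$ and $\mu$ fixed. In time units of $\beta$, this is a queue with unit jobs and failure rate $\mu\beta$. Corollary~\ref{cor:det} gives, as $\beta\downarrow0$,
\[
\log T\sim\frac{\log^2(1/\beta)}{2\rho}.
\]
This quantifies the postponement by fragmentation that was observed in \cite{JS}.

\textbf{Example 2.} \textit{Light traffic.} Fix $F$ and let $\lambda\downarrow0$. The functions $\Phi/\lambda$ from \eqref{eq:Phi} are continuous on $[0,\infty]$ and decrease to $s\Pr[B\ge s]$. By compactness, their maxima converge to $\sup_ss\bar F(s)$. Together with Theorem~\ref{thm:worst}, this gives
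\[
\log\Lambda\sim\lambda\sup_{s>0}s\bar F(s).
\]
For exponential jobs the right side is $\rho/e$. In light traffic, their constant in \eqref{eq:main} is thus asymptotically $e$ times that of deterministic jobs with the same mean.

\textbf{Example 3.} \textit{Lognormal jobs.} If $\log B$ is normal with variance $\varsigma^2$, then $a=1/(2\varsigma^2)$, and Theorem~\ref{thm:main} reads
\[
\log T\sim\frac{\log^2(1/\mu)}{2\max(\varsigma^2,\log\Lambda)} .
\]
Since $\log\Lambda<\rho$, large jobs set the lifetime whenever $\varsigma^2\ge\rho$.

\section{Concluding Remarks}\label{s:end}
For light-tailed jobs, one constant $\Lambda$ determines both how sparse a destabilizing sequence of failures can be and how long the PS queue survives rare random failures. The lifetime is quasi-polynomial because about $\log(1/\mu)/\log\Lambda$ well-timed failures suffice to reach the critical backlog. A model that replaces failures by an average loss of capacity cannot represent this route to collapse.

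Theorem~\ref{thm:main} gives only the leading term of $\log T$. It should not be used as a numerical approximation at moderate failure rates, such as $\mu=1/20$ in the simulations of \cite{JS}. Lower order terms, renewal arrivals and discriminatory sharing are not treated here.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:arr}]
(i) Divide $[0,t]\times[0,1]$ into an $m\times m$ grid of equal cells. By the strong law, a.s.\ for every $m$, each cell contains $(\lambda+o(1))t/m^2$ points as $t\to\infty$. The region counted by $Z(I,z)$ is bounded by a monotone curve and three segments, so its boundary meets $O(m)$ cells. Hence $\limsup_t\omega(t)/t\le C/m$ for every $m$.

(ii) Let $\vartheta>0$ solve $e^\vartheta-1=(1+\eps)\vartheta$. For a Poisson variable $X$, Markov's inequality gives $\Pr[X\ge(1+\eps)\E X+x]\le e^{-\vartheta x}$. Enlarge $I$ to have integer endpoints, and round $y$ up to a multiple of $1/\lceil H\rceil$. This increases $|I|y$ by at most $3$ and leaves $O(H^3)$ rectangles. So $\mathcal G_H$ fails with probability $O(H^3e^{-\vartheta\log^2H})$.

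For \eqref{eq:count}, let $y_j=(1+\eps)^{-j}$ and $j_0=\lceil\log H/\log(1+\eps)\rceil$. As $z$ is monotone, the sets $I_j=\{y_{j+1}<z\le y_j\}$, $0\le j<j_0$, and $I_{j_0}=\{z\le y_{j_0}\}$ are intervals. On $\mathcal G_H$,
\[
Z(I,z)\le\sum_{j=0}^{j_0}Z(I_j,y_j)\le(1+\eps)^2\lambda\int_Iz+(1+\eps)\lambda+(j_0+1)\log^2H .
\]
Finally, the jobs of size at most $b$ arriving in $I$ have total size at most $\int_0^bZ(I,\bar F(x))\,dx$, which gives the last assertion.
\end{proof}

\end{document}
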